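# A Sharp Separation Threshold for Asymptotic Efficiency of the Mixture Regression Criterion

Claude

*Autonomous unpublished manuscript*

The mixture regression criterion (MRC) of Naik, Shi, and Tsai chooses the components and the variables of a normal mixture regression together. Its efficiency has rested on unverified assumptions about the selected model and the fitted parameters. We replace these with conditions on the design, the true model, and the candidate list, and we measure accuracy by the complete-data Kullback–Leibler loss. Our setting has constrained maximum likelihood fits, a bounded number of components, an identifiable low-leverage design with up to nearly $n^{1/2}$ variables, and an optimal risk of order $r_n$ that diverges as in Shibata's theory. If the true regressions are $\Delta$ standard deviations apart, then the MRC is efficient when $\Delta^2\ge\gamma\log(n/r_n)$ for some $\gamma>4$. For each $\gamma<4$, there are models with $\Delta^2=\gamma\log(n/r_n)$ in which its loss exceeds the best by an unbounded factor. When the largest candidate is correct, a two-stage criterion does as well as the best candidate without growing separation, even if the regressions cross.

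KEY WORDS: Asymptotic efficiency; Classification entropy; Complete-data divergence; Mixture models; Model selection; Variable selection.

## 1. INTRODUCTION

A population often consists of unobserved groups that respond differently to the same explanatory variables. Finite mixture regression estimates the groups and their regressions at once, but the analyst must decide how many components to fit and which variables to use in each. Naik, Shi, and Tsai (2007) proposed the mixture regression criterion (MRC) for this joint decision. It applies the corrected Akaike criterion of Hurvich and Tsai (1989) within components and adds a clustering penalty. Their main theorem states that the MRC is efficient in the sense of Shibata (1981): the loss of the selected model, divided by the smallest loss among the candidates, tends to 1. The theorem assumes, however, that the selected model already has enough components and the correct means, and that the fitted parameters obey prescribed expansions. It does not say for which populations the MRC is efficient.

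Later work has mostly pursued other properties. Hafidi and Mkhadri (2010) proposed a variant of the MRC, and Depraetere and Vandebroek (2014) compared criteria by simulation. Consistency is known for the number of components (Keribin 2000; Nguyen and Nguyen 2025) and for the variables (Khalili and Chen 2007), recently even with too many components when the dimension is fixed (Khalili, Liu, Nguyen, and Ho 2026). Baudry (2015) studied order selection by entropy-based criteria related to that of Biernacki, Celeux, and Govaert (2000). The oracle inequalities of Montuelle and Le Pennec (2014), Devijver (2015), and Nguyen, Nguyen, Chamroukhi, and Forbes (2022) hold in finite samples, but their leading constants exceed 1. Shimodaira (1994), Cavanaugh and Shumway (1998), and Shimodaira and Maeda (2018) estimated the complete-data risk of a model of fixed dimension. Efficiency itself is well understood for a single regression (Li 1987; Shao 1997; Flynn, Hurvich, and Simonoff 2013). To our knowledge, it has not been established under verifiable conditions for the joint choice of components and variables.

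This article provides such a theory. We assume normal components, a bounded number of them, an identifiable design of low leverage, and Shibata's condition on the candidates. The loss is the complete-data Kullback–Leibler divergence. First, we prove that the unmodified MRC is efficient above an explicit separation threshold. All candidates may be wrong, some may have too few or too many components, and the fitted proportions need no lower bound. The threshold lies well below the separation needed to classify every observation correctly. Second, we show by example that the constant in the threshold cannot be lowered. Third, when the largest candidate is correct, we give a two-stage criterion that needs no growing separation.

Section 2 sets out the model and gives the two results on the MRC. Section 3 treats overlapping components, and Section 4 lists the remaining questions. The proofs are in the appendixes.

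## 2. EFFICIENCY OF THE MIXTURE REGRESSION CRITERION

This section defines the candidates, the criterion, and the loss, and then states the threshold.

### 2.1 Model Structure

The responses $y_1,\dots,y_n$ are independent, and $y_i$ has density

$$f_i^0(y)=\sum_{k=1}^{K^0}\alpha_k^0\,\varphi(y;x_i'\beta_k^0,\sigma_k^0),\tag{1}$$

where $\varphi(\cdot;\mu,\sigma)$ is the normal density with mean $\mu$ and standard deviation $\sigma$. The quantities $K^0\ge1$, $\alpha_k^0>0$, and $\sigma_k^0>0$ are fixed. The nonrandom $n\times q$ matrix $X=(x_1,\dots,x_n)'$, its rank $q$, and the vectors $\beta_k^0$ may change with $n$. The separation at observation $i$ is

$$\Delta_i=\min_{k\ne l}\frac{|x_i'(\beta_k^0-\beta_l^0)|}{(\sigma_k^0+\sigma_l^0)/2},$$

with $\Delta_i=\infty$ if $K^0=1$.

A candidate $\xi=(\lambda_1,\dots,\lambda_K)$ lists nonempty subsets of $\{1,\dots,q\}$. Its $k$th component uses the $p_k=|\lambda_k|$ variables in $\lambda_k$, and $K\le\bar K$ for a fixed $\bar K$. The family $\mathcal A_n$ of candidates is closed under reordering and under passing to nonempty sublists. This covers both common and component-specific variable sets. Let $\mathcal Z_n$ be the set of candidates with exactly $K^0$ components, which we take to be nonempty. Columns of $X$ that no candidate uses need not be observed, so every candidate may be wrong.

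### 2.2 Model Estimation

Let $\hat\theta_\xi$ be any global maximizer of the log-likelihood $\ell$ in candidate $\xi$, subject to

$$\alpha_k\ge0,\qquad \sum_k\alpha_k=1,\qquad \sigma_-\le\sigma_k\le n^2,\qquad \max_i|x_i'\beta_k|\le n.\tag{2}$$

The fixed bound $\sigma_->0$ keeps the likelihood finite. Let $\hat\tau_{ik}$ be the fitted posterior probability of component $k$ at observation $i$, and let $\hat n_k=\sum_i\hat\tau_{ik}$. The criterion is

$$\mathrm{MRC}(\xi)=\sum_{k=1}^K\hat n_k\log\hat\sigma_k^2+\sum_{k=1}^K\frac{\hat n_k(\hat n_k+p_k)}{\hat n_k-p_k-2}-2\sum_{k=1}^K\hat n_k\log\hat\alpha_k.\tag{3}$$

We set it to $+\infty$ if a denominator is not positive. Let $\hat\xi$ minimize (3) over $\mathcal A_n$.

### 2.3 Loss and Risk

The MRC was derived from a complete-data discrepancy, so we compare joint distributions of labels and responses. A *matching* $\pi$ assigns to the true components distinct fitted components of positive weight. Twice the Kullback–Leibler divergence under $\pi$ is

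$$L_\pi(\theta)=\sum_{k=1}^{K^0}\alpha_k^0\left[2n\log\frac{\alpha_k^0}{\alpha_{\pi(k)}}+n\left\{\log\frac{\sigma_{\pi(k)}^2}{(\sigma_k^0)^2}+\frac{(\sigma_k^0)^2}{\sigma_{\pi(k)}^2}-1\right\}+\frac{\|X\beta_{\pi(k)}-X\beta_k^0\|^2}{\sigma_{\pi(k)}^2}\right].\tag{4}$$

The loss is $L(\theta)=\min_\pi L_\pi(\theta)$, with $L=\infty$ when there is no matching.

For $\zeta=(\lambda_1,\dots,\lambda_{K^0})\in\mathcal Z_n$, let $X_{\lambda_k}$ contain the columns in $\lambda_k$, and define

$$r(\zeta)=\sum_{k=1}^{K^0}\Big\{\min_\beta\|X\beta_k^0-X_{\lambda_k}\beta\|^2+p_k\Big\},\qquad r_n=\min_{\zeta\in\mathcal Z_n}r(\zeta).$$

These give the order of the risk. To give its leading term, write a $K^0$-component mixture as the vector $\theta$ with entries $\beta_k$, $\log\sigma_k$, and $\log(\alpha_k/\alpha_{K^0})$, the last for $k<K^0$. Let $J$ and $F$ be the observed-data and complete-data Fisher information matrices of the sample at the true value $\theta^0$. Candidate $\zeta$ is a linear subspace of dimension $D_\zeta=\sum_kp_k+2K^0-1$. Let the columns of $B_\zeta$ be a basis of it, and put

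$$\Pi_\zeta=B_\zeta(B_\zeta'JB_\zeta)^{-1}B_\zeta'J,\qquad b_\zeta=\theta^0-\Pi_\zeta\theta^0,\qquad T_\zeta=\operatorname{tr}\{(B_\zeta'FB_\zeta)(B_\zeta'JB_\zeta)^{-1}\}.$$

Finally, define

$$R(\zeta)=b_\zeta'Fb_\zeta+T_\zeta,\qquad R_n=\min_{\zeta\in\mathcal Z_n}R(\zeta).\tag{5}$$

### 2.4 The Separation Threshold

Let $h=\max_i x_i'(X'X)^{-1}x_i$ be the largest leverage. None of the following assumptions refers to an estimator.

**Assumption 1.** $hq(\log n)^{10}\to0$, $\max_{i,k}|x_i'\beta_k^0|\le n/2$, and $\sigma_-<\min_k\sigma_k^0$.

**Assumption 2.** For some fixed $a>0$, the set $N=\{i:\Delta_i\ge a\}$ has at least $an$ elements. In addition, one of the following holds.

(a) For each $a_1>0$ there is $c_1>0$ such that, for large $n$, $\sum_{i\in I}(x_i'\beta)^2\ge c_1\|X\beta\|^2$ for every $\beta$ and every set $I$ of at least $a_1n$ observations.

(b) The pairs $(\alpha_k^0,\sigma_k^0)$ are distinct, and $n-|N|=O(q)$.

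**Assumption 3.** $r_n=O(q)$, and $\sum_{\zeta\in\mathcal Z_n}\exp\{-t\,r(\zeta)\}\to0$ for every $t>0$.

**Theorem 1.** Suppose that Assumptions 1–3 hold and that, for some fixed $\gamma>4$,

$$\sum_{i=1}^n\exp(-\Delta_i^2/\gamma)=o(r_n).\tag{6}$$

Then

$$\frac{L(\hat\theta_{\hat\xi})}{\min_{\xi\in\mathcal A_n}L(\hat\theta_\xi)}\to1\quad\text{in probability},$$

and both the numerator and the denominator equal $\{1+o_p(1)\}R_n$.

If $\min_i\Delta_i^2\ge\gamma_1\log(n/r_n)$ with $\gamma_1>4$, then (6) holds for every $\gamma\in(4,\gamma_1)$. The next result treats the other side of the threshold.

**Theorem 2.** There is a constant $\Delta_0$ with the following property. Fix $\nu\in(0,1/2)$ and $\gamma_1\in(0,4)$, and let $q=\lfloor n^\nu\rfloor$. Let $\Delta$, which may depend on $n$, satisfy $\Delta_0\le\Delta\le[\gamma_1\log\{n/(2q)\}]^{1/2}$. Then there are designs, true models, and candidate families that satisfy Assumptions 1–3, with $K^0=\bar K=2$, $r_n=2q$, and $\Delta_i=\Delta$ for all $i$, for which

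$$\frac{L(\hat\theta_{\hat\xi})}{\min_{\xi\in\mathcal A_n}L(\hat\theta_\xi)}\to\infty\quad\text{in probability}.$$

At the upper end of this range of $\Delta$, (6) holds for every $\gamma<\gamma_1$. Hence Theorem 1 is false for every $\gamma<4$. Appendixes B and C prove the two theorems. Four remarks explain their scope.

*Remark 1.* The assumptions of Naik et al. (2007) cannot simply be verified. Their second assumption requires the prediction error of a component to equal $(\sigma_k^0)^2p_k/\hat n_k+o_p(1/\hat n_k)$. For one normal component, this asks a $\chi^2_p$ variable to be within $o_p(1)$ of $p$. Their second and third assumptions together require $\hat\alpha_k-\alpha_k^0=o_p(n^{-1/2})$, which even the frequencies of the true labels do not achieve under (1) when $K^0\ge2$. Our proof therefore takes a different route. Our loss also differs from theirs, which is a weighted sum of componentwise prediction errors. The loss (4) contains such a sum, with its own weights, and also charges for errors in the variances and proportions.

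*Remark 2.* When $h=O(q/n)$, Assumption 1 permits $q^2(\log n)^{10}=o(n)$. This is the growth allowed by Naik et al., apart from the logarithm. Assumption 2 prevents labels from being exchanged on part of the design, a failure of identifiability described by Hennig (2000). Part (a) holds for typical Gaussian designs with an intercept (Appendix C). Under (6), part (b) requires only that the pairs be distinct, so it admits indicator variables and series bases.

*Remark 3.* The summability in Assumption 3 is the condition of Shibata (1981). For nested variable sets it is equivalent to $r_n\to\infty$, because $r(\zeta)\ge(r_n+\sum_kp_k)/2$. Some such condition is needed: already with one component, Akaike-type criteria are not efficient when two nested correct candidates have fixed dimensions (Shao 1997).

*Remark 4.* The constant 4 has a simple informal explanation. Up to a constant and its parameter penalty, the MRC is $-2\ell$ plus twice the entropy of the fitted classification. The expected entropy has slope about $\exp(-\Delta^2/8)$ per observation. A change of fit that costs $r_n$ in loss can therefore change the entropy by about $(nr_n)^{1/2}\exp(-\Delta^2/8)$. This is negligible compared with $r_n$ when $n\exp(-\Delta^2/4)=o(r_n)$. Correct classification of all observations is not needed. With two components and $\Delta_i^2=\gamma\log(n/r_n)$, $4<\gamma<8$, even the Bayes rule mislabels a number of observations that grows at least as a power of $n$.

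## 3. A CRITERION FOR OVERLAPPING COMPONENTS

In Theorem 2, the entropy rewards a biased fit for pushing the components apart. We remove this reward by measuring all candidates against one reference fit. In this section $X$ is fully observed, and $\mathcal A_n$ contains the *full* candidate with $\bar K$ components, each using all $q$ variables.

### 3.1 Estimation and Selection Procedure

First, fit the full candidate for each $K\le\bar K$. Let $\tilde K$ maximize the fitted log-likelihood minus $Kq(\log n)^2$, and let $\tilde\theta$ be the corresponding fit. In the coordinates of Section 2.3, let $\tilde J=-\nabla^2\ell(\tilde\theta)$, and let $\tilde F$ be the complete-data information at $\tilde\theta$. If $\tilde J$ is not defined or not positive definite, report $\tilde\theta$.

Second, for each candidate $\zeta$ with $\tilde K$ components, compute

$$\check\theta_\zeta=B_\zeta(B_\zeta'\tilde JB_\zeta)^{-1}B_\zeta'\tilde J\tilde\theta$$

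and the corrected criterion

$$\mathrm{CMRC}(\zeta)=(\check\theta_\zeta-\tilde\theta)'\tilde F(\check\theta_\zeta-\tilde\theta)+2\operatorname{tr}\{(B_\zeta'\tilde FB_\zeta)(B_\zeta'\tilde JB_\zeta)^{-1}\}.\tag{7}$$

Report $\check\theta=\check\theta_\zeta$ for a $\zeta$ that minimizes (7). Only $\bar K$ mixture likelihoods are maximized.

The ingredients have precedents. The first stage is a penalized likelihood rule of the kind studied by Nguyen and Nguyen (2025). Lawless and Singhal (1978) approximated submodel fits from a full fit. The trace penalty is that of Shimodaira (1994) and Cavanaugh and Shumway (1998). Estimating a weighted risk from a full fit follows Mallows (1973) and Claeskens and Hjort (2008). Our contribution is the guarantee below.

### 3.2 Asymptotic Efficiency of the Corrected Criterion

**Theorem 3.** Suppose that Assumptions 1–3 hold and that $\mathcal A_n$ contains the full candidate. Then $P(\tilde K=K^0)\to1$ and

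$$L(\check\theta)\le\{1+o_p(1)\}\min_{\xi\in\mathcal A_n}L(\hat\theta_\xi).$$

Appendix D gives the proof. The benchmark is that of Theorem 1 and includes the maximum likelihood fits of every order, but (6) is no longer required. Under Assumption 2(a), the regression surfaces may cross, and they need only differ by a fixed amount on a fixed fraction of the design. The theorem also covers the examples of Theorem 2.

## 4. CONCLUDING REMARKS

Under Assumptions 1–3, the MRC is efficient when the squared separation exceeds $4\log(n/r_n)$ by a fixed factor, and no smaller constant suffices in general. When the full model can be fitted, (7) dispenses with this requirement.

Three questions remain. The first concerns the threshold: we have not settled the case $\gamma=4$, and Theorem 2 does not say that the MRC fails for every poorly separated population. The second is computational, because our results concern global maximizers, which the EM algorithm need not find. The third is to treat the observed-data Kullback–Leibler loss, under which a fit that splits a true component may still be competitive.

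## APPENDIX A: BOUNDS FOR A SINGLE OBSERVATION

Throughout the appendixes, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$, $i$, or the candidate. Write $y_i=x_i'\beta_{z_i}^0+\sigma_{z_i}^0\varepsilon_i$, where $z_i$ is the true label and $\varepsilon_i$ is an independent standard normal variable.

In this appendix we fix $i$ and usually omit it. Consider a mixture with $K\le\bar K$ components, means $\mu_k$, and $\sigma_k\ge\sigma_-$. Put

$$g_k=\alpha_k\varphi(y;\mu_k,\sigma_k),\quad f=\sum_kg_k,\quad \tau_k=g_k/f,\quad t_k=\log g_k,\quad u_k=(y-\mu_k)/\sigma_k.$$

Define $\ell=\log f$, the entropy $\mathcal E=-\sum_k\tau_k\log\tau_k$, and $Q=\sum_k\tau_kt_k$. Then $Q=\ell-\mathcal E$ (Hathaway 1986), and

$$f/K\le\exp Q\le\max_kg_k.\tag{A.1}$$

A superscript 0 denotes the true mixture.

A $K^0$-component mixture has coordinates $\vartheta=(\mu_k,\log\sigma_k,\log(\alpha_k/\alpha_{K^0}))\in\mathbb R^{3K^0-1}$. Let $J_i$ and $F_i$ be the observed-data and complete-data information matrices at $\vartheta^0$. The matrix $F_i$ is positive definite and does not depend on $i$ or $n$.

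Given a matching $\pi$, let $w$ be the total weight of the unmatched components. Deleting them, relabeling, and renormalizing gives a $K^0$-component mixture $\vartheta^\pi=\vartheta^0+\delta$. Define

$$d^2=\min\Big\{1,\ \min_\pi(|\delta|^2+w)\Big\},$$

with $d=1$ when there is no matching. Splitting the average $\sum_k\tau_kt_k$ into its matched and unmatched parts gives

$$Q\le\max\{Q(\vartheta^\pi)+\log(1-w),\ \log(Cw)\}.\tag{A.2}$$

**Lemma A.1.** (i) If $\Delta\ge a$ and $K\le K^0$, then $\int(\sqrt f-\sqrt{f^0})^2\ge cd^2$, where $c$ may depend on $a$. Consequently $J_i\ge cI$ when $\Delta_i\ge a$.

(ii) For each $\eta>0$ there is $c_\eta>0$ such that $\Delta\ge1$ and $d\ge\eta$ imply $\int(f^0\max_kg_k)^{1/2}\le1-c_\eta$.

*Proof.* We use a compactness argument in the style of Chen (1995), with recentering because the means are unbounded. We also use the fact that distinct normal densities, multiplied by nonzero polynomials, are linearly independent. This follows by comparing their tails, as in Teicher (1963).

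Take a sequence of pairs $(f^0,f)$ with $\Delta$ bounded away from 0 and $\|f-f^0\|_1\to0$. Pass to a subsequence along which $K$ is fixed and all weights, standard deviations, and differences of means converge in the extended real line. Move the origin to the true mean $\mu_j^0$. Each weighted component then converges pointwise, either to 0 or to a positive multiple of a normal density. By Fatou's lemma, $f$ and $f^0$ have the same limit. Hence the group of fitted components with $\mu_k-\mu_j^0\to0$ and $\sigma_k\to\sigma_j^0$ has total limiting weight $\alpha_j^0$. The groups for different $j$ are disjoint. If each group has only one member of positive limiting weight, then $d\to0$.

Suppose that (ii) fails, so that the integral tends to 1 along a sequence with $d\ge\eta$. Put $g=\max_kg_k$. Since $g\le f$, we obtain $\|g-f^0\|_1\to0$ and $\int(f-g)\to0$, and so $\|f-f^0\|_1\to0$. Two members $k,l$ of one group with positive limiting weights would keep $\int(f-g)\ge\int\min(g_k,g_l)$ away from 0. Thus $d\to0$, a contradiction.

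Suppose that (i) fails. Then $\|f-f^0\|_1/d\to0$ along a sequence. Since $K\le K^0$, the groups are singletons, so $d=|\delta|\to0$. We may assume that $\delta/|\delta|$ tends to a unit vector $v$. After recentering at $\mu_j^0$, the function $(f-f^0)/|\delta|$ converges pointwise to a sum of distinct normal densities times quadratic polynomials. The polynomial of component $j$ is proportional to

$$v_{\log\alpha_j}+v_{\mu_j}u_j/\sigma_j^0+v_{\log\sigma_j}(u_j^2-1),$$

where the coefficients are the derivatives of the indicated parameters along $v$. Fatou's lemma makes the sum zero, so all three coefficients vanish. As this holds for every $j$, we get $v=0$, a contradiction. The bound on $J_i$ follows by letting $\delta\to0$ in (i). ∎

**Lemma A.2.** Fix $\gamma>4$ and put $\omega_i=\exp\{-\Delta_i^2/(2\gamma)\}$. There is $\eta\in(0,1)$ such that the following hold for $K^0$-component mixtures with $|\vartheta-\vartheta^0|\le\eta$.

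(i) The derivatives of $\ell$ of order $j=1,2,3$ are bounded by $C(1+\varepsilon^2)^j$.

(ii) The envelope $m_i=\sup_\vartheta(\mathcal E+|\nabla\mathcal E|+\|\nabla^2\mathcal E\|)$ satisfies $Em_i+Em_i^2\le C\omega_i$. Also, $\|F_i-J_i\|\le C\omega_i$.

*Proof.* Let $\delta=\vartheta-\vartheta^0$ with $|\delta|\le1$. Then $t_k=-u_k^2/2+O(1)$, and its first three derivatives are $O(1+u_k^2)$. Moreover,

$$u_z^2\le(1+C|\delta|)\varepsilon^2+C|\delta|.\tag{A.3}$$

Put $U_k=\max(u_k^2,u_z^2)$. From $\tau_k\le\min(1,g_k/g_z)$ we obtain, for each fixed $j$,

$$\tau_k\le C\exp\{-(U_k-u_z^2)/2\},\qquad \tau_k(1+u_k^2)^j\le C(1+\varepsilon^2)^j.\tag{A.4}$$

A $j$th derivative of $\ell$ is a sum of products of $\tau$-averages, and each product contains at most $j$ factors that are derivatives of the $t_k$. This gives (i).

For (ii), we have $\mathcal E\le C\sum_{k\ne z}\tau_k(1+u_k^2)$, because $-\log\tau_k\le C+u_k^2/2$ and $-\tau_z\log\tau_z\le1-\tau_z$. Differentiation and the law of total variance give

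$$\nabla\mathcal E=-\tfrac12\sum_{k\ne l}\tau_k\tau_l(t_k-t_l)(\nabla t_k-\nabla t_l),\qquad \nabla\tau_k=\tau_k(\nabla t_k-\nabla\ell),$$

$$F_i-J_i=\tfrac12E\sum_{k\ne l}\tau_k\tau_l(\nabla t_k-\nabla t_l)(\nabla t_k-\nabla t_l)'.$$

In each pair $(k,l)$, at least one index differs from $z$. Apply (A.4) to the other. Then $\mathcal E$, its first two derivatives, and the last integrand are all bounded by

$$C(1+\varepsilon^2)^4\sum_{k\ne z}\tau_k(1+u_k^2)^3.$$

Fix $s\in(4/\gamma,1)$. By (A.4), each term of this sum and its square are at most $C(1+\varepsilon^2)^6\exp\{-s(U_k-u_z^2)/2\}$. For $k\ne z$ we have $U_k^{1/2}\ge|\mu_k-\mu_z|/(\sigma_k+\sigma_z)$, and so $U_k\ge(1-C\eta)\Delta^2/4-C$. With (A.3), this yields

$$m_i+m_i^2\le C(1+\varepsilon^2)^{14}\exp\{s(1+C\eta)\varepsilon^2/2\}\exp\{-s(1-C\eta)\Delta^2/8\}.$$

Choose $\eta$ so that $s(1+C\eta)<1$ and $s(1-C\eta)>4/\gamma$, and take expectations. ∎

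The next inequality controls all candidates at once. It is essential that its error term is $\omega_i^2$ and not $\omega_i$.

**Lemma A.3.** For fixed $\gamma>4$ and every mixture with $K\le\bar K$ and $\sigma_k\ge\sigma_-$,

$$E\exp\{(Q-Q^0)/2\}\le1-cd^2+C\omega_i^2.$$

*Proof.* We choose a small constant $\eta_1\le\eta$ and then a large constant $\Delta_*$. If $\Delta\le\Delta_*$, the left side is at most $\sqrt{K^0}$ by (A.1), and it suffices to take $C$ large. Assume that $\Delta>\Delta_*$.

If $d\ge\eta_1$, then (A.1), Lemma A.1(ii), and the Cauchy–Schwarz inequality bound the left side by

$$\int(f^0\max_kg_k)^{1/2}\exp(\mathcal E^0/2)\le1-c_{\eta_1}+C(Em_i^2)^{1/2}.$$

This is at most $1-c_{\eta_1}/2$ for large $\Delta_*$.

Now let $d^2=|\delta|^2+w<\eta_1^2$ for a matching $\pi$. Let $f^\pi$ be the density of $\vartheta^\pi$, and put $H^2=\int(\sqrt{f^\pi}-\sqrt{f^0})^2$. For large $\Delta_*$, the identity is the best matching of $\vartheta^\pi$, so $H^2\ge c|\delta|^2$ by Lemma A.1(i). The entropies of $\vartheta^\pi$ and $\vartheta^0$ differ by at most $\min(\log K^0,m_i|\delta|)$. Therefore

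$$\begin{aligned}E\exp[\{Q(\vartheta^\pi)-Q^0\}/2]&\le\int\sqrt{f^\pi f^0}\,(1+Cm_i|\delta|)\\&\le1-H^2/2+C|\delta|\{Em_i+H(Em_i^2)^{1/2}\}\\&\le1-c|\delta|^2+C\omega_i^2.\end{aligned}$$

The last step uses $C|\delta|Em_i\le H^2/8+C\omega_i^2$ and the smallness of $Em_i^2$ for large $\Delta_*$. Thus the first term of the maximum in (A.2) contributes at most $1-cd^2+C\omega_i^2$, with $c$ independent of $\eta_1$.

It remains to bound the contribution of the event on which the second term is the larger. Assume that $w>0$ and put $x=\log(1/w)$. On this event, (A.1) and (A.3) give $\varepsilon^2\ge t^2$, where $t^2=2x(1-C|\delta|)-C$. Since $\exp(-Q^0)\le C\exp(\varepsilon^2/2)$, the contribution is at most

$$Cw^{1/2}E\{\exp(\varepsilon^2/4);\ \varepsilon^2\ge t^2\}\le Cw^{1-C|\delta|}x^{-1/2}.$$

If $|\delta|x\le1$, this is at most $Cwx^{-1/2}$. Otherwise it is at most $Cw^{1/2}\le Cw^{1/2}x^2|\delta|^2$. In both cases it is less than $cd^2/2$ when $\eta_1$ is small. ∎

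## APPENDIX B: PROOF OF THEOREM 1

We first prove five lemmas. They assume Assumptions 1–3, and they use (6) only where stated.

Identify a $K^0$-component parameter $\theta$ with $(\vartheta_1,\dots,\vartheta_n)$. These vectors form a Euclidean space $\mathcal V$ of dimension $O(q)$, with $\|\delta\|^2=\sum_i|\delta_i|^2$. Candidate $\zeta$ is a subspace $\mathcal V_\zeta$. Formulas (5) and (7) are invariant under linear changes of coordinates, so we work in $\mathcal V$ and take $B_\zeta$ orthonormal. We write $\|v\|_A^2=v'Av$.

Let $P_i\delta=\delta_i$ and $l_i=\operatorname{tr}(P_i'P_i)$. Since $h\ge q/n$,

$$\sum_iP_i'P_i=I,\qquad \|P_i\|^2\le\min(h,l_i),\qquad \sum_il_i\le Cq,\qquad \sum_il_i^2\le Chq.\tag{B.1}$$

We have $J=\sum_iP_i'J_iP_i$ and $F=\sum_iP_i'F_iP_i$. From now on, $\ell$, $\mathcal E$, and $Q$ denote sums over the observations. Put

$$S=\nabla\ell(\theta^0),\qquad Z=J^{-1}S,\qquad \rho=q(\log n)^2,\qquad \eta_n=(hq)^{1/2}(\log n)^4.$$

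Assumption 1 gives $\eta_n\log n\to0$ and $\rho\le n^{1/2}$ for large $n$.

Call a mixture *near* under $\pi$ if its reduction $\theta^\pi=\theta^0+\delta$ satisfies $\|\delta\|^2+nw\le\rho$. In that case $\max_i|\delta_i|\le(h\rho)^{1/2}=o\{(\log n)^{-4}\}$, so the matched components satisfy the inequalities in (2) strictly.

Bounds on random quantities below hold with probability tending to 1. In particular, we may assume that $\max_i\varepsilon_i^2\le8\log n$, and hence that $\max_i|y_i|\le n$. To *truncate* a centered sum means to multiply its $i$th term by $1\{\varepsilon_i^2\le8\log n\}$ and recenter. For terms bounded by $C(1+\varepsilon_i^2)^2$, this changes the sum by $O(1/n)$, both on that event and in $L^2$.

We use two published inequalities for independent centered summands $Y_i$ with $\|Y_i\|\le b$. For symmetric $D\times D$ matrices with $\|\sum_iEY_i^2\|\le v$, Tropp (2012) gives

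$$P\Big(\Big\|\sum_iY_i\Big\|\ge x\Big)\le2D\exp\{-x^2/(2v+2bx/3)\}.\tag{B.2}$$

For vectors, let $W=\|\sum_iY_i\|$ and $v=\|\operatorname{cov}(\sum_iY_i)\|+2bEW$. Klein and Rio (2005, thms. 1.1 and 1.2) give

$$P(|W-EW|\ge x)\le2\exp\{-x^2/(2v+3bx)\}.\tag{B.3}$$

**Lemma B.1.** (i) $cI\le J\le F\le CI$, and $c\,r(\zeta)\le R(\zeta)\le Cr(\zeta)$.

(ii) If $\sum_{i\in N}d_i^2\le\rho$, then some matching has $\|\delta\|^2+nw\le C\sum_{i\in N}d_i^2$.

(iii) If $L_\pi\le cn$, then $\|\delta\|^2+nw\le CL_\pi$. Uniformly over near mixtures, $L_\pi=\{1+o(1)\}(\|\delta\|_F^2+2nw)$.

*Proof.* Under Assumption 2(a), the inequality

$$\sum_{i\in I}|\delta_i|^2\ge c\|\delta\|^2\qquad(\delta\in\mathcal V)\tag{B.4}$$

holds when $I$ contains a fixed fraction of the observations. It also holds when $I$ omits only $O(\rho)$ observations, since $h\rho\to0$. Taking $I=N$ and using Lemma A.1(i) gives $J\ge cI$. The rest of (i) follows from $J_i\le F_i$ and from $\|b_\zeta\|_J=\min_{v\in\mathcal V_\zeta}\|\theta^0-v\|_J$.

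For (ii), fix a small $\eta_2<1$. All but $O(\rho)$ of the indexes in $N$ have $d_i<\eta_2$, and each of these has a best matching. Under Assumption 2(a), one matching is best on a set $I$ of at least $an/(2\bar K!)$ of them. Under Assumption 2(b), the same matching is best on all of them, because the weights and variances determine it when $\eta_2$ is small. In both cases, (B.4) gives (ii).

For (iii), $L_\pi$ equals $-2n\log(1-w)$ plus the divergence of $\theta^\pi$. The latter is a sum of nonnegative terms for the weights, the variances, and the means. If it is at most $cn$, the weights and variances are close to their true values. Both claims then follow from a second-order expansion of (4). ∎

**Lemma B.2.** The following hold simultaneously for all mixtures that satisfy (2) with $K\le\bar K$.

(i) $\ell(\theta)-\ell(\theta^0)\le Cq\log n$.

(ii) $\ell(\theta)-\ell(\theta^0)\le-cn$ if $K<K^0$.

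(iii) $\ell(\theta)-\ell(\theta^0)\le-c\rho$ if $K=K^0$ and $\theta$ is not near under any matching.

(iv) Under (6), $Q(\theta)-Q(\theta^0)\le-c\rho$ if $\theta$ is not near under any matching.

*Proof.* We use the covering argument for square roots of likelihood ratios (see Wong and Shen 1995). Let $\Phi$ be $\ell$ or $Q$. The derivative of $\Phi_i$ with respect to $t_k$ is $\tau_k$ or $\tau_k(1+\log\tau_k+\mathcal E_i)$, and so is bounded. Since $\max_kt_k\ge-Cn^2$, dropping the components with $\alpha_k\le\exp(-n^3)$ changes $\Phi_i$ by $O(n^{-2})$. For the other components, $t_k$ is Lipschitz in $(\log\alpha_k,\log\sigma_k,X\beta_k)$ with constant $Cn^2$, and these parameters range over sets of polynomial diameter. Hence the parameter set has a nonrandom partition into at most $n^{Cq}$ cells, on each of which $\Phi$ varies by at most 1.

Given a nonrandom set $\mathcal T$ of mixtures, choose a point of $\mathcal T$ in each cell that meets it. Markov's inequality and a union bound give

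$$\sup_{\mathcal T}\{\Phi(\theta)-\Phi(\theta^0)\}\le Cq\log n+2\sup_{\mathcal T}\sum_i\log E\exp[\{\Phi_i(\theta)-\Phi_i(\theta^0)\}/2].$$

For $\Phi=\ell$, each expectation is at most 1, which gives (i). For $K\le K^0$ and $i\in N$, it is at most $1-cd_i^2$ by Lemma A.1(i). If $K<K^0$, then every $d_i=1$, which gives (ii). If $\theta$ is not near, then $\sum_{i\in N}d_i^2\ge c\rho$ by Lemma B.1(ii), which gives (iii). For (iv), use Lemma A.3 instead, together with $\sum_i\omega_i^2=o(r_n)=o(q)$. ∎

**Lemma B.3.** The following hold uniformly over $\|\delta\|^2\le\rho$.

(i) $\|\nabla^2\ell(\theta^0+\delta)+J\|\le Ch^{1/2}\log n+C(\log n)^3\max_i|\delta_i|\le C\eta_n$. Also, $\max_i|P_iZ|\le Ch^{1/2}\log n$.

(ii) With $G=E\nabla\mathcal E(\theta^0)$, we have $\mathcal E(\theta^0+\delta)-\mathcal E(\theta^0)=G'\delta+O_p(q+\|\delta\|^2)$.

(iii) Under (6), $\mathcal E(\theta^0+\delta)-\mathcal E(\theta^0)=o_p(r_n+\|\delta\|^2)$ and $\|F-J\|\to0$.

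*Proof.* Truncate the sum $\nabla^2\ell(\theta^0)+J$. By Lemma A.2(i) and (B.1), inequality (B.2) applies with $v\le Ch$ and $b\le Ch(\log n)^2$. At $x=h^{1/2}\log n$, its right side is at most $Cq\exp\{-c(\log n)^2\}$. The bound on third derivatives extends the conclusion from $\theta^0$ to $\theta^0+\delta$. Each coordinate of $P_iZ=\sum_jP_iJ^{-1}P_j'\nabla\ell_j$ is a sum with the same bounds on $v$ and $b$. A union bound completes (i).

For the entropy, take $\gamma$ from (6), or $\gamma=5$ if (6) is not assumed, and put $\Omega=\sum_i\omega_i^2$. Lemma A.2(ii) and (B.1) give

$$\|G\|^2\le C\Omega,\qquad E\|\nabla\mathcal E(\theta^0)-G\|^2\le C\sum_il_i\omega_i\le C\min\{q,(\Omega hq)^{1/2}\}.$$

The Taylor remainder is at most $\sum_im_i|\delta_i|^2$. The matrix $\sum_i(m_i-Em_i)P_i'P_i$ has expected squared Frobenius norm at most $C\sum_il_i^2\to0$. Moreover,

$$\sum_i\omega_i|\delta_i|^2\le\min\{1,(\Omega h)^{1/2}\}\|\delta\|^2.$$

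These bounds prove (ii). Under (6), $\Omega=o(r_n)$ and $\Omega h\to0$, which gives the first claim of (iii). The second follows from the last display and $\|F_i-J_i\|\le C\omega_i$. ∎

**Lemma B.4.** Let $A_\zeta$ be nonrandom matrices with $\|A_\zeta\|\le C$ and rank at most $D_\zeta$. Let $a_\zeta$ be nonrandom vectors with $\|a_\zeta\|^2\le Cr(\zeta)$. Then, uniformly over $\zeta\in\mathcal Z_n$,

$$\|A_\zeta S\|^2=E\|A_\zeta S\|^2+o_p\{r(\zeta)\},\qquad a_\zeta'S=o_p\{r(\zeta)\}.$$

*Proof.* For $r(\zeta)>q\log n$, the first claim follows from $E\|S\|^2=O(q)$. For the other candidates, truncate $S$ and apply (B.3) to $W=\|A_\zeta S\|$. Here $b\le Ch^{1/2}\log n$ and $(EW)^2\le CD_\zeta\le Cq$, so $v\le C$. Integrating the tail shows that $\operatorname{var}W\le C$, and hence $(EW)^2=E\|A_\zeta S\|^2+O(1)$.

For fixed $t>0$, take $x=t\,r(\zeta)^{1/2}$. Then $bx\to0$ uniformly, so the probability in (B.3) is at most $2\exp\{-ct^2r(\zeta)\}$. By Assumption 3, these probabilities sum to $o(1)$, and $r_n\to\infty$. Since $(EW)^2\le Cr(\zeta)$, the first claim follows. The second is the case $A_\zeta=a_\zeta'/r(\zeta)^{1/2}$. ∎

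Define $\delta^\zeta=\Pi_\zeta Z-b_\zeta$. This vector minimizes $\|\delta\|_J^2-2S'\delta$ subject to $\theta^0+\delta\in\mathcal V_\zeta$, and the minimum is $\|b_\zeta\|_J^2+2S'b_\zeta-\|\Pi_\zeta Z\|_J^2$. Since $\operatorname{cov}Z=J^{-1}$, Lemma B.4 gives, uniformly,

$$\|\delta^\zeta\|_F^2=R(\zeta)+o_p\{r(\zeta)\},\qquad \|\delta^\zeta\|_J^2-2S'\delta^\zeta=\|b_\zeta\|_J^2-D_\zeta+o_p\{r(\zeta)\}.\tag{B.5}$$

**Lemma B.5.** Suppose that $\hat\theta_\xi$ is near under $\pi$, with reduction $\theta^0+\delta$ and unmatched weight $w$. Let $\zeta=(\lambda_{\pi(1)},\dots,\lambda_{\pi(K^0)})$ and $\bar r=r(\zeta)+nw$. Uniformly over all such $\xi$ and $\pi$,

$$\|\delta-\delta^\zeta\|\le C\eta_n\bar r^{1/2},\tag{B.6}$$

$$L_\pi(\hat\theta_\xi)=R(\zeta)+2nw+o_p(\bar r),\tag{B.7}$$

$$2\{\ell(\theta^0)-\ell(\theta^0+\delta)\}=\|b_\zeta\|_J^2-D_\zeta+o_p(\bar r).\tag{B.8}$$

Consequently,

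$$\min_{\xi\in\mathcal A_n}L(\hat\theta_\xi)\ge\{1-o_p(1)\}R_n.\tag{B.9}$$

*Proof.* The likelihood equations for the weights give $\hat n_k=n\hat\alpha_k$. Let $s_i$ be the total posterior probability of the unmatched components at observation $i$, so that $\sum_is_i=nw$. Vary the reduced mixture while holding $w$ and the unmatched components fixed. Stationarity gives

$$\sum_i(1-s_i)\,v_i'\nabla\ell_i(\vartheta_i^0+\delta_i)=0\qquad(v\in\mathcal V_\zeta).$$

By Lemma A.2(i) and $nw\le\rho$,

$$|v'\nabla\ell(\theta^0+\delta)|\le Cnw\,h^{1/2}(\log n)\|v\|\le C\eta_n(nw)^{1/2}\|v\|.$$

Lemma B.3(i) gives $\nabla\ell(\theta^0+\delta)=S-J\delta+O(\eta_n\|\delta\|)$. Also, $v'(S-J\delta^\zeta)=0$ for $v\in\mathcal V_\zeta$. Taking $v=\delta-\delta^\zeta$, we obtain

$$\|\delta-\delta^\zeta\|\le C\eta_n\{\|\delta\|+(nw)^{1/2}\}.$$

With (B.5), this proves (B.6). Then (B.7) follows from Lemma B.1(iii). The left side of (B.8) equals

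$$\|\delta^\zeta\|_J^2-2S'\delta^\zeta+\|\delta-\delta^\zeta\|_J^2+O(\eta_n\|\delta\|^2),$$

so (B.8) follows from (B.5) and (B.6).

Finally, $R_n=O(q)$. By Lemma B.1(iii), any fit with loss at most $R_n$ is near under its best matching. Applying (B.7) to such fits proves (B.9). ∎

*Proof of Theorem 1.* At a maximizer, $\sum_i\hat\tau_{ik}u_{ik}^2\le\hat n_k$, with equality when $\hat\sigma_k$ is interior. For $\hat\sigma_k<n^2$ this is the first-order condition, and for $\hat\sigma_k=n^2$ it holds because $u_{ik}^2<1$. Define $M(\xi)=\mathrm{MRC}(\xi)+n\log(2\pi)+2Q(\theta^0)$, where $\pi$ here is the numerical constant. Whenever (3) is finite,

$$M(\xi)\ge2\{Q(\theta^0)-Q(\hat\theta_\xi)\}+\sum_{k=1}^K\frac{2(p_k+1)\hat n_k}{\hat n_k-p_k-2}.\tag{B.10}$$

For a near fit with $K^0$ components, $\hat n_k\ge cn$. Hence (3) is finite, equality holds in (B.10), and the last sum is $2D_\zeta+o\{r(\zeta)\}$. Because $\|F-J\|\to0$, we also have, uniformly,

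$$R(\zeta)=\{1+o(1)\}(\|b_\zeta\|_J^2+D_\zeta).\tag{B.11}$$

*Step 1: A candidate with a small criterion value.* Let $\zeta^*$ minimize $R$. By (B.5), the point $\theta^0+\delta^{\zeta^*}$ is near and is feasible for $\zeta^*$. Lemma B.3(i) then gives

$$2\{\ell(\theta^0)-\ell(\hat\theta_{\zeta^*})\}\le\|b_{\zeta^*}\|_J^2-D_{\zeta^*}+o_p(R_n)\le Cq.$$

By Lemma B.2(iii), $\hat\theta_{\zeta^*}$ is near. Its matched candidate $\zeta$ is a reordering of $\zeta^*$, so $D_\zeta=D_{\zeta^*}$. Comparing the last display with (B.8), and using (B.11), gives $R(\zeta)\le\{1+o_p(1)\}R_n$. Equality in (B.10), together with (B.8) and Lemma B.3(iii), now yields

$$M(\hat\xi)\le M(\zeta^*)\le\{1+o_p(1)\}R_n.\tag{B.12}$$

By (B.10) and Lemma B.2(iv), the selected fit is therefore near. From here on, $\pi$, $\zeta$, $\delta$, $w$, and $\bar r$ refer to that fit.

*Step 2: The cost of unmatched components.* By (A.1) and (A.3), $Q_i(\vartheta_i^0+\delta_i)\ge-\varepsilon_i^2/2-C$. Thus (A.2) gives

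$$Q(\hat\theta_{\hat\xi})\le Q(\theta^0+\delta)-nw+\Gamma(w),\qquad \Gamma(w)=\sum_i\{\varepsilon_i^2/2+\log(Cw)\}_+.$$

For nonrandom $w\le2\rho/n$, the normal tail bound shows that both the mean and the variance of $\Gamma(w)$ are at most $Cnw(\log n)^{-1/2}$. At the points $w_j=2^j/n$ in this range, $j\ge0$, Chebyshev's inequality gives

$$P\{\Gamma(w_j)>nw_j/4\}\le C2^{-j}(\log n)^{-1/2}.$$

These probabilities sum to $o(1)$. Since $\Gamma$ is nondecreasing, $\Gamma(w)\le nw/2+1/4$ for all $w\le\rho/n$. Hence

$$2Q(\hat\theta_{\hat\xi})\le2Q(\theta^0+\delta)-nw+1/2.\tag{B.13}$$

*Step 3: Conclusion.* The last sum in (B.10) is at least $2D_\zeta-C$. Combining (B.8), (B.10), (B.11), (B.13), and Lemma B.3(iii) gives

$$M(\hat\xi)\ge R(\zeta)+nw-o_p(\bar r).$$

With (B.12), this shows that $R(\zeta)+nw\le\{1+o_p(1)\}R_n$. Since $R(\zeta)\ge R_n$, we have $nw=o_p(R_n)$. Now (B.7) gives $L(\hat\theta_{\hat\xi})\le\{1+o_p(1)\}R_n$, and (B.9) completes the proof. ∎

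## APPENDIX C: PROOF OF THEOREM 2

*The design.* Let $X$ consist of an intercept and $q-1$ columns of independent standard normal entries, where $q^2(\log n)^{10}=o(n)$. The expected squared Frobenius norm of $X'X/n-I$ is $O(q^2/n)$, and $\max_i|x_i|^2=O_p(q+\log n)$. Hence $hq(\log n)^{10}\to0$ in probability.

For unit vectors $\beta$ and $t\le1/4$, we have $P(|x_i'\beta|\le t)\le Ct$. The sets $\{x:|x'\beta|\le t\}$ have Vapnik–Chervonenkis dimension $O(q)$, so their empirical frequencies converge uniformly (Vapnik and Chervonenkis 1971). Given $a_1$, choose $t$ with $Ct<a_1/4$. Any set of at least $a_1n$ rows then contains $a_1n/2$ rows with $|x_i'\beta|>t$, which gives Assumption 2(a). Fix a sequence of realizations with these properties. Center the last $q-1$ columns, which does not change the column space.

*The models.* Take equal weights and equal standard deviations exceeding $\sigma_-$. We measure $y$ in units of this standard deviation. The two mean functions are the constants $b_n$ and $b_n+\Delta$, where $b_n>0$ and $nb_n^2=q\log n$. Let $\lambda^+$ contain all columns, and let $\lambda^-$ omit the intercept. The candidates are all lists of length one or two formed from these sets. Assumptions 1–3 hold, with $r_n=2q$.

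Put $\zeta_+=(\lambda^+,\lambda^+)$ and $\zeta_-=(\lambda^-,\lambda^+)$. Let $v\in\mathcal V$ have the constant $b_n$ as its first mean vector and zeros elsewhere. Then $\theta^0\in\mathcal V_{\zeta_+}$ and $\theta^0-v\in\mathcal V_{\zeta_-}$. By Lemma B.3(i), $\ell(\theta^0-v)\ge\ell(\theta^0)-Cq\log n$. Hence both fits are near, by Lemma B.2(iii). For $\zeta_-$ the matching is the identity, because the other matching gives $\|\delta\|^2\ge n\Delta^2$. Denote the two errors by $\delta_+$ and $\delta_-$.

By (B.7), $L(\hat\theta_{\zeta_+})=O_p(q)$. Every other two-component candidate has a fitted mean vector that sums to zero. Its loss is therefore at least $cq\log n$, by Lemma B.1(iii). One-component candidates have infinite loss. It thus suffices to show that $\mathrm{MRC}(\zeta_-)<\mathrm{MRC}(\zeta_+)$ with probability tending to 1.

*The slope of the entropy.* Reflecting $y$ about the midpoint of the means and exchanging the labels preserves the true distribution. In the coordinates $(\mu_1,\mu_2,\log\sigma_1,\log\sigma_2,\log(\alpha_1/\alpha_2))$, the vector $E\nabla\mathcal E_i$ therefore has the form $(\kappa_1,-\kappa_1,\kappa_2,\kappa_2,0)$.

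Let $x$ be $y$ minus the midpoint. Its density is $\varphi(x;0,1)\exp(-\Delta^2/8)\cosh(\Delta x/2)$. A symmetric fit has posterior log-odds $sx$, where $s=(\mu_2-\mu_1)/\sigma^2$. The derivative of the entropy in $s$ is $-sx^2/\{4\cosh^2(sx/2)\}$. Its expectation at $s=\Delta$ is $-\kappa$, where

$$\kappa=\frac\Delta4\exp(-\Delta^2/8)\int\frac{x^2\varphi(x;0,1)}{\cosh(\Delta x/2)}\,dx\ge c\Delta^{-2}\exp(-\Delta^2/8).$$

The chain rule gives $E\nabla\mathcal E_i=\kappa(1,-1,\Delta,\Delta,0)$. Consequently,

$$G'v=\kappa nb_n,\qquad \|G\|\le C\kappa\Delta n^{1/2}.$$

*The comparison.* Lemma A.2(ii), with $\gamma=5$, gives $\|F-J\|\le C\exp(-\Delta^2/10)$. The vector $v$ is $F$-orthogonal to $\mathcal V_{\zeta_-}$. For large $\Delta_0$, it follows that $\|\Pi_{\zeta_-}v\|\le C\exp(-\Delta^2/10)n^{1/2}b_n$, with an absolute constant $C$. Since $b_{\zeta_-}=v-\Pi_{\zeta_-}v$, we can choose $\Delta_0$ so that

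$$G'b_{\zeta_-}\ge\kappa nb_n\{1-C\Delta\exp(-\Delta^2/10)\}\ge\kappa nb_n/2.$$

For either candidate, $G'\Pi_\zeta Z=O_p(\|G\|)=o_p(\kappa nb_n)$. By (B.6), replacing $\delta_\pm$ with $\delta^{\zeta_\pm}$ changes $G'\delta_\pm$ by at most $C\Delta\eta_n\kappa nb_n$, and $\Delta\eta_n\to0$. Since $b_{\zeta_+}=0$, we obtain

$$G'(\delta_--\delta_+)\le-\{1/2-o_p(1)\}\kappa nb_n.$$

Equality holds in (B.10) for both fits. Their likelihood differences, penalties, and entropy remainders are $O_p(q\log n)$, by (B.8) and Lemma B.3(ii). Hence

$$\mathrm{MRC}(\zeta_-)-\mathrm{MRC}(\zeta_+)\le-\{1-o_p(1)\}\kappa nb_n+O_p(q\log n).$$

Finally,

$$\frac{\kappa nb_n}{q\log n}\ge c\,(n/q)^{1/2-\gamma_1/8}(\log n)^{-3/2}\to\infty,$$

because $\gamma_1<4$. The loss ratio is thus at least of order $\log n$ in probability. ∎

## APPENDIX D: PROOF OF THEOREM 3

The full candidate with $K^0$ components contains $\theta^0$. Parts (i) and (ii) of Lemma B.2 therefore give $P(\tilde K=K^0)\to1$, because $q\log n=o(\rho)$ and $\rho=o(n)$. By part (iii), $\tilde\theta$ is near. The procedure is equivariant under relabeling, so we may write $\tilde\theta=\theta^0+\tilde\delta$ with $\|\tilde\delta\|^2\le\rho$.

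We need a sharper expansion of this one fit. Put $e=\tilde\delta-Z$. Lemma B.3(i) and (B.1) give $\max_i|\tilde\delta_i|\le Ch^{1/2}(\log n+\|e\|)$. Substituting this into the Hessian bound and using $\nabla\ell(\tilde\theta)=0$ gives

$$\|e\|\le C(h\rho)^{1/2}(\log n)^3(\log n+\|e\|)=C\eta_n(\log n+\|e\|).$$

Hence $\|e\|=o_p(1)$. It follows that

$$\|\tilde J-J\|+\|\tilde F-F\|\le Ch^{1/2}(\log n)^4=o(\rho^{-1/2}),\qquad \|\tilde F\tilde\delta-FZ\|=o_p(1).\tag{D.1}$$

All remainders below are uniform over $\zeta\in\mathcal Z_n$. Let $\tilde\Pi_\zeta$ be $\Pi_\zeta$ with $J$ replaced by $\tilde J$, and put $\check\delta=\check\theta_\zeta-\theta^0$. We have $\|\tilde\Pi_\zeta-\Pi_\zeta\|\le C\|\tilde J-J\|$ and

$$\check\delta-\delta^\zeta=(\tilde\Pi_\zeta-\Pi_\zeta)(b_\zeta+\tilde\delta)+\Pi_\zeta e.$$

This vector lies in $\mathcal V_\zeta$, and by (D.1) its norm is $o_p\{r(\zeta)^{1/2}\}$. Thus (B.5) gives

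$$\|\check\delta\|_F^2=R(\zeta)+o_p\{r(\zeta)\}.\tag{D.2}$$

The trace in (7) is $T_\zeta+o_p(D_\zeta)$. Expanding the square in (7) and using (D.1), we find

$$\mathrm{CMRC}(\zeta)-\|\tilde\delta\|_{\tilde F}^2=R(\zeta)-2\check\delta'FZ+2T_\zeta+o_p\{r(\zeta)\}.\tag{D.3}$$

To evaluate the cross term, put $V_\zeta=B_\zeta B_\zeta'FZ$. Then

$$\check\delta'FZ=(\Pi_\zeta Z)'V_\zeta-b_\zeta'FZ+(\check\delta-\delta^\zeta)'V_\zeta.$$

Apply Lemma B.4 to the vectors $\Pi_\zeta Z\pm V_\zeta$. Both are bounded linear functions of $S$ with values in $\mathcal V_\zeta$. By polarization, the first term equals its expectation, $\operatorname{tr}(F\Pi_\zeta J^{-1})=T_\zeta$, up to $o_p\{r(\zeta)\}$. The same lemma shows that the second term is $o_p\{r(\zeta)\}$ and that $\|V_\zeta\|^2\le Cr(\zeta)$. The third term is therefore also $o_p\{r(\zeta)\}$. So (D.3) becomes

$$\mathrm{CMRC}(\zeta)=\|\tilde\delta\|_{\tilde F}^2+\{1+o_p(1)\}R(\zeta).$$

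The first term does not depend on $\zeta$, so the minimizer has $R(\zeta)=\{1+o_p(1)\}R_n$. By (D.2), its estimate is near, and Lemma B.1(iii) gives $L(\check\theta)\le\{1+o_p(1)\}R_n$. The lower bound (B.9), which does not use (6), completes the proof. ∎
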